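# Sharp limits on computing the backward error of bound-constrained optimization in monotone norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The backward error of an iterate in bound-constrained optimization is the smallest weighted sum of the norms of changes to the gradient and the bounds that make the iterate critical. For monotone norms, Gratton, Mouffe and Toint reduced its computation to a search among at most $2^n$ candidates, and solved this search for the $\ell_1$ norm. We determine how well it can be solved, at feasible iterates, for $p$-convex and $q$-concave norms with $1\le p<q\le\infty$. There is an explicit constant $\rho(p,q)$ such that every larger approximation factor is achievable in polynomial time, given routines for evaluating the norms. In the worst case over this class, every smaller factor is NP-hard to achieve and, unconditionally, requires exponentially many norm evaluations. In particular, $\rho(1,q)=\frac12\binom{2q}{q}^{1/q}$, and the threshold for arbitrary monotone norms is $2$. For the multicriteria test with separate tolerances, the threshold is $2^{1/p-1/q}$.

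**Keywords:** bound constraints, backward error, termination test, monotone norms, hardness of approximation.

## 1 Introduction

When the data of a problem are uncertain, an iterative method may reasonably stop once its iterate solves a problem that cannot be told apart from the given one. Gratton, Mouffe and Toint [10] developed this principle for minimization under bounds $l\le x\le u$. Their weighted sum measure is

$$\chi_{ws}=\min\ \alpha_g\|\Delta g\|_g+\alpha_l\|\Delta l\|_l+\alpha_u\|\Delta u\|_u ,$$

the minimum being taken over the perturbations of the gradient and the bounds that make the iterate first-order critical. They allow any three monotone norms, so that the test can reflect what is known about the errors, and show that at most $2^n$ perturbations need be considered. They obtain $\chi_{ws}$ in closed form when all three norms are $\ell_1$, and point out that a combinatorial problem remains in general. They also propose a multicriteria version, in which the three norms are kept separate.

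Related questions arise elsewhere. In interpolation theory it is classical that restricting Peetre's $K$-functional for two lattices to disjoint decompositions costs at most a factor of two (see Cwikel and Keich [7] for this circle of ideas). Chakrabarty and Swamy [6] give constant-factor algorithms for combinatorial problems whose objective is a symmetric monotone norm. Helfrich, Herzel, Ruzika and Thielen [12] determine how well the solutions of norm-based scalarizations represent a Pareto set. We know of no earlier determination of the best achievable factor for $\chi_{ws}$ over the classes of norms considered here.

We find this factor on the standard scale of $p$-convex and $q$-concave norms, which runs from the weighted $\ell_p$ norms ($p=q$) to all monotone norms ($p=1$, $q=\infty$). For feasible iterates and $p<q<\infty$, it is

$$\rho(p,q)=\left[\frac qp\int_0^1\left(\frac{\tau^{-k}+(1-\tau)^{-k}}2\right)^{1-q}d\tau\right]^{-1/q},\qquad k=\frac{q-p}{p(q-1)},\tag{1}$$

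while $\rho(p,\infty)=2^{1/p}$. This number exceeds one whenever $p<q$, and $\rho(1,2)=\sqrt{3/2}$. The lower bounds already hold for a linear objective, unit weights and a single norm for the three perturbations.

One consequence concerns the projected gradient studied in [10]. With a single monotone norm and a nonnegative gradient, one evaluation of the norm of this vector estimates $\chi_{ws}$ within a factor of two. Guaranteeing any smaller constant requires exponentially many evaluations.

Several tools in the proofs are borrowed. Turning the gap of a relaxation into a lower bound is a familiar strategy (see Vondrák [17]). Hiding a random point of a convex body from an oracle appears in Brieden *et al.* [5]. Two-prover games were encoded as polytopes by Bellare and Rogaway [3] and Brieden [4], and we combine such an encoding with the biased long code of Dinur and Safra [8]. For $(p,q)=(1,2)$, our hard norms are of a variational type used in structured sparsity (see McDonald, Pontil and Stamos [15]). Our contributions are the sharp inequality behind (1), its extremal examples, and their realization by hard instances in the same class of norms.

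Section 2 describes the problem and the norms. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 treats separate tolerances and other product norms. Section 6 gives numerical values and Section 7 concludes.

## 2 The backward error in monotone norms

### 2.1 The combinatorial problem

Consider the minimization of $f(x)$ subject to $l\le x\le u$, with $l,u\in\mathbb R^n$. Throughout, the iterate $\tilde x$ is feasible and $g=\nabla f(\tilde x)$. Let $\mathcal D$ be the set of triples $(\Delta g,\Delta l,\Delta u)$ such that $l+\Delta l\le\tilde x\le u+\Delta u$ and, for all $j$,

$$g_j+\Delta g_j>0\ \Rightarrow\ \tilde x_j=l_j+\Delta l_j,\qquad g_j+\Delta g_j<0\ \Rightarrow\ \tilde x_j=u_j+\Delta u_j .$$

Products, powers, absolute values and inequalities of vectors are componentwise. The vector $v_S$ agrees with $v$ on the index set $S$ and vanishes elsewhere, and $\mathbf 1$ is the vector of ones. A norm is *monotone* if $|v|\le|w|$ implies $\|v\|\le\|w\|$. We absorb the weights $\alpha_g,\alpha_l,\alpha_u$ into the norms.

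Let $L=\{j: g_j\ge0\}$ and $U=\{j:g_j<0\}$, and define

$$a=|g|,\qquad b=(\tilde x-l)_L+(u-\tilde x)_U .$$

With each $S\subseteq\{1,\dots,n\}$ we associate the perturbation $\Delta(S)=(-g_{S^c},\,b_{S\cap L},\,-b_{S\cap U})$. The following is the part of [10, Theorem 2.1] that we need.

**Lemma 2.1** *Every $\Delta(S)$ belongs to $\mathcal D$, and every $\Delta\in\mathcal D$ satisfies $|\Delta|\ge|\Delta(S)|$ for some $S$. Hence, for monotone norms,*

$$\chi_{ws}=\min_S\ \|a_{S^c}\|_g+\|b_{S\cap L}\|_l+\|b_{S\cap U}\|_u.\tag{2}$$

**Proof.** The first claim follows from the definitions. For the second, take $S=\{j:|\Delta g_j|<a_j\}$. On $S$ the perturbed gradient keeps the strict sign of $g_j$, so the corresponding bound must have moved to $\tilde x_j$. □

### 2.2 A scale of monotone norms

A monotone norm is *$p$-convex* if $z\mapsto\|z^{1/p}\|^p$ is convex on $\mathbb R^n_+$. It is *$q$-concave* if $z\mapsto\|z^{1/q}\|^q$ is concave there. These are the notions of Lindenstrauss and Tzafriri [14, Section 1.d], with constants equal to one. Every monotone norm is $1$-convex, and $\infty$-concavity imposes no condition.

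We write $\mathcal N(p,q)$ for the class of norms with both properties. It contains the weighted $\ell_s$ norms for $p\le s\le q$. The class $\mathcal N(1,2)$ also contains the sums of Euclidean norms over overlapping groups that cover the variables. From now on, $1\le p<q\le\infty$ are fixed, and rational when finite. For finite $q$ we put

$$r=q/p>1 .$$

The three lemmas in the rest of this section are elementary and are proved in the appendix. The first compares a $q$-concave norm with weighted $\ell_q$ norms.

**Lemma 2.2** *Let $\|\cdot\|$ be $q$-concave, with $q<\infty$.*

*(i) If $x$ and $y$ have disjoint supports, then $\|x+y\|^q\ge\|x\|^q+\|y\|^q$.*

*(ii) For every $x$ and $\delta>0$ there is $w\ge0$ such that $\|y\|^q\le\sum_jw_j|y_j|^q$ for all $y$, and $\sum_jw_j|x_j|^q\le\|x\|^q+\delta$.*

The second supplies the norms for our lower bounds.

**Lemma 2.3** *Let $q<\infty$ and let $K\subset\mathbb R^n_+$ be a polytope containing a positive vector. Then*

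$$\|x\|_K=\min_{w\in K}\Big(\sum_j|x_j|^q\,w_j^{1-r}\Big)^{1/q}\tag{3}$$

*is a norm in $\mathcal N(p,q)$. A term with $w_j=0$ is read as $0$ if $x_j=0$ and as $+\infty$ otherwise.*

For $(p,q)=(1,2)$, the sum in (3) is $\sum_jx_j^2/w_j$. The norm then measures errors whose variances are only known to lie in $K$.

### 2.3 The threshold and the model of computation

For $\mu,r>1$, define

$$\frac1{\kappa(\mu,r)}=r\int_0^1\left(\frac{\tau^{-k}+(1-\tau)^{-k}}2\right)^{1-\mu}d\tau,\qquad k=\frac{r-1}{\mu-1}.\tag{4}$$

Thus $\rho(p,q)=\kappa(q,r)^{1/q}$ for finite $q$. Values of $\mu$ other than $q$ will be used in Section 5.

**Lemma 2.4** *We have $\max\{1,2^{r-1}/r\}<\kappa(\mu,r)<2^{r-1}$ and $\kappa(r,r)=2^{-r}\binom{2r}{r}$, where $\binom{2r}{r}=\Gamma(2r+1)/\Gamma(r+1)^2$. Consequently, for finite $q$,*

$$1<\rho(p,q)<2^{1/p-1/q},\qquad \rho(1,q)=\frac12\binom{2q}{q}^{1/q},$$

*and $\rho(p,q)\to2^{1/p}$ as $q\to\infty$.*

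An *estimate of $\chi$ with factor $\gamma$* is a number $E$ such that $E\le\chi\le\gamma E$.

In the upper bounds, the data are rational and the norms are given by routines that evaluate them to any requested precision. The input size includes the absolute values of the logarithms of the norms of the coordinate vectors. We use the fact that a convex function given by such a routine can be minimized over a cube, to additive accuracy $\delta$, in time polynomial in the input size and $\log(1/\delta)$ (Grötschel, Lovász and Schrijver [11, Section 4.3]).

In the lower bounds on the number of evaluations, the algorithm knows $g,\tilde x,l,u$ and may evaluate the norms exactly at any real vectors. All its other work is free.

## 3 A computable estimate

We replace the set $S$ in (2) by a vector $t\in[0,1]^n$, and define

$$\phi_g(t)=\|(\mathbf 1-t)^{1/p}a\|_g,\qquad \phi_l(t)=\|t^{1/p}b_L\|_l,\qquad \phi_u(t)=\|t^{1/p}b_U\|_u,$$

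$$\chi_{rel}=\min_{t\in[0,1]^n}\ \phi_g(t)+\phi_l(t)+\phi_u(t).$$

The $p$-th powers of these three functions are convex, and taking $t=\mathbf 1_S$ shows that $\chi_{rel}\le\chi_{ws}$. To obtain an inequality in the other direction, we use the following form of Hölder's inequality, valid for $X,Y\ge0$ and $\mu>1$:

$$(X^{1/\mu}+Y^{1/\mu})^\mu=\inf_{0<\sigma<1}\ \sigma^{1-\mu}X+(1-\sigma)^{1-\mu}Y.\tag{5}$$

**Lemma 3.1** *Let $\mu,r>1$, $A,B\in\mathbb R^n_+$ and $t\in[0,1]^n$. Put $X=\sum_jA_j(1-t_j)^r$ and $Y=\sum_jB_jt_j^r$. Then*

$$\min_S\ \Big(\sum_{j\notin S}A_j\Big)^{1/\mu}+\Big(\sum_{j\in S}B_j\Big)^{1/\mu}\ \le\ \kappa(\mu,r)^{1/\mu}\,\big(X^{1/\mu}+Y^{1/\mu}\big).$$

**Proof.** Let $c$ denote the left-hand side. Given $\alpha,\beta>0$, consider the set $S=\{j:B_j\beta^{1-\mu}\le A_j\alpha^{1-\mu}\}$. Applying (5) to its two sums, with $\sigma=\alpha/(\alpha+\beta)$, gives

$$\sum_j\min\{A_j\alpha^{1-\mu},\,B_j\beta^{1-\mu}\}\ \ge\ c^\mu(\alpha+\beta)^{1-\mu}.\tag{6}$$

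Now fix any $\sigma\in(0,1)$. For $\tau\in(0,1)$ choose $\alpha=\sigma(1-\tau)^{-k}$ and $\beta=(1-\sigma)\tau^{-k}$, with $k$ as in (4). The $j$-th minimum in (6) becomes

$$\min\{\sigma^{1-\mu}A_j(1-\tau)^{r-1},\ (1-\sigma)^{1-\mu}B_j\tau^{r-1}\}.$$

Bound it by its first entry when $\tau>t_j$, and by its second otherwise. Multiplying by $r$ and integrating over $\tau$, we obtain

$$\sigma^{1-\mu}X+(1-\sigma)^{1-\mu}Y\ \ge\ c^\mu\, r\int_0^1\big(\sigma(1-\tau)^{-k}+(1-\sigma)\tau^{-k}\big)^{1-\mu}d\tau .$$

The integral is a convex function of $\sigma$, and it is unchanged when $\sigma$ is replaced by $1-\sigma$. It is therefore smallest at $\sigma=\frac12$, so the right-hand side is at least $c^\mu/\kappa(\mu,r)$. Taking the infimum over $\sigma$ on the left and using (5) completes the proof. □

**Theorem 3.2** *Suppose that the three norms belong to $\mathcal N(p,q)$ and that $\tilde x$ is feasible. Then*

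$$\chi_{rel}\le\chi_{ws}\le\rho(p,q)\,\chi_{rel}.\tag{7}$$

*For every $\epsilon>0$, an estimate of $\chi_{ws}$ with factor $\rho(p,q)+\epsilon$ can be computed in time polynomial in the input size and $1/\epsilon$.*

**Proof.** Let $t^*$ attain $\chi_{rel}$. If $q=\infty$, take $S=\{j:t_j^*\ge\frac12\}$. Then $\mathbf 1_S\le(2t^*)^{1/p}$ and $\mathbf 1_{S^c}\le(2(\mathbf 1-t^*))^{1/p}$, and (7) follows from monotonicity.

Suppose that $q<\infty$. The norm $\|y\|_{lu}=\|y_L\|_l+\|y_U\|_u$ is $q$-concave, because (5) shows that $(X^{1/q}+Y^{1/q})^q$ is concave and nondecreasing in $(X,Y)$. Apply Lemma 2.2(ii) to $\|\cdot\|_g$ at $(\mathbf 1-t^*)^{1/p}a$ and to $\|\cdot\|_{lu}$ at $(t^*)^{1/p}b$. Call the resulting weights $w$ and $w'$, and put $A=wa^q$ and $B=w'b^q$. For every $S$,

$$\|a_{S^c}\|_g^q\le\sum_{j\notin S}A_j,\qquad \|b_S\|_{lu}^q\le\sum_{j\in S}B_j ,$$

while

$$\sum_jA_j(1-t_j^*)^r\le\phi_g(t^*)^q+\delta,\qquad \sum_jB_j(t_j^*)^r\le(\phi_l(t^*)+\phi_u(t^*))^q+\delta .$$

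Lemma 3.1 with $\mu=q$ gives (7) on letting $\delta\to0$.

It remains to approximate $\chi_{rel}$. If $ab=0$, then $\chi_{ws}=0$. Otherwise, any $j$ with $a_jb_j>0$ gives

$$2\chi_{rel}\ge\chi_{ws}\ge\min\{\|a_{\{j\}}\|_g,\ \|b_{\{j\}\cap L}\|_l+\|b_{\{j\}\cap U}\|_u\}>0 .$$

Polynomially many bits of additive accuracy therefore suffice for relative accuracy.

Let $\eta>0$. For each triple $(\sigma_g,\sigma_l,\sigma_u)$ of positive multiples of $\eta$ not exceeding $1+\eta$, minimize the convex function $\max_i\phi_i(t)^p/\sigma_i^p$ over the cube. For one of these $O(\eta^{-3})$ triples, each $\sigma_i$ is the least multiple of $\eta$ exceeding $\phi_i(t^*)/\chi_{rel}$. The minimum for this triple is at most $\chi_{rel}^p$, and $\sum_i\sigma_i\le1+3\eta$. A sufficiently accurate minimizer $t$ thus satisfies

$$\sum_i\phi_i(t)\le(1+\eta)(1+3\eta)\chi_{rel}.$$

We keep the best point found and take $\eta$ to be a small multiple of $\min\{\epsilon,1\}$. The result then follows from (7). □

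## 4 Optimality of the estimate

We first show that Lemma 3.1 is sharp. We then construct norms for which a hidden set $S$ realizes the cost of the fractional vector $t$, and show that the presence of such a set is hard to detect.

### 4.1 An extremal profile

A *profile* is a finite list $(A_i,B_i,t_i)_{i=1}^m$ with $A_i,B_i>0$ and $0<t_i<1$.

**Lemma 4.1** *For all $\mu,r>1$ and $\epsilon>0$, there is a profile such that*

$$\Big(\sum_iA_i(1-\theta_i)\Big)^{1/\mu}+\Big(\sum_iB_i\theta_i\Big)^{1/\mu}\ge1\quad\text{for all }\theta\in[0,1]^m,\tag{8}$$

$$\Big(\sum_iA_i(1-t_i)^r\Big)^{1/\mu}+\Big(\sum_iB_it_i^r\Big)^{1/\mu}<\kappa(\mu,r)^{-1/\mu}+\epsilon.\tag{9}$$

**Proof.** Divide $[0,1]$ into $m$ equal intervals $I_i$, and set

$$A_i=\int_{I_i}\mu z^{\mu-1}dz,\qquad B_i=\int_{I_i}\mu(1-z)^{\mu-1}dz.\tag{10}$$

Let $X$ and $Y$ be the two sums in (8). For every $\sigma\in(0,1)$,

$$\sigma^{1-\mu}X+(1-\sigma)^{1-\mu}Y\ \ge\ \int_0^1\mu\min\Big\{\frac z\sigma,\frac{1-z}{1-\sigma}\Big\}^{\mu-1}dz=\sigma+(1-\sigma)=1 .$$

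By (5), this proves (8).

Let $z(\tau)=\tau^k/(\tau^k+(1-\tau)^k)$, with $k$ as in (4). This is an increasing homeomorphism of $[0,1]$. Denote its inverse by $t(z)$, and let $t_i$ be the value of $t(z)$ at the midpoint of $I_i$. As $m\to\infty$, the two sums in (9) converge to

$$X_*=\int_0^1\mu z^{\mu-1}(1-t(z))^rdz=r\int_0^1(1-\tau)^{r-1}z(\tau)^\mu d\tau,$$

$$Y_*=\int_0^1\mu(1-z)^{\mu-1}t(z)^rdz=r\int_0^1\tau^{r-1}(1-z(\tau))^\mu d\tau ,$$

where the second expressions follow from Fubini's theorem. Since $z(1-\tau)=1-z(\tau)$, we have $X_*=Y_*$. Since $r-1=k(\mu-1)$, the two integrands on the right add up to

$$\big(\tau(1-\tau)\big)^{k(\mu-1)}\big(\tau^k+(1-\tau)^k\big)^{1-\mu}=\big(\tau^{-k}+(1-\tau)^{-k}\big)^{1-\mu}.$$

Hence $2X_*=2^{1-\mu}/\kappa(\mu,r)$, that is, $X_*^{1/\mu}+Y_*^{1/\mu}=\kappa(\mu,r)^{-1/\mu}$. So (9) holds for large $m$. □

Both properties survive small increases of $A_i,B_i$ and small changes of $t_i$. Given a finite $q$, we may therefore assume that $A_i^{1/q}$, $B_i^{1/q}$ and $t_i$ are rational.

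### 4.2 Flat and planted polytopes

Let $q<\infty$. Fix a profile with this rationality property and a rational $\eta\in(0,1)$. Put

$$t_*=\min_i\min\{t_i,1-t_i\},\qquad C=r\sum_i(A_i+B_i).$$

We use $n=mN$ variables, divided into $m$ blocks of size $N$. For $j$ in block $i$, set $a_j=A_i^{1/q}$, $b_j=B_i^{1/q}$ and $\hat t_j=t_i$. The problem, the iterate and the norms are

$$f(x)=a^Tx,\quad l=0,\quad u=2b,\quad\tilde x=b,\qquad\|\cdot\|_g=\|\cdot\|_l=\|\cdot\|_u=\|\cdot\|_K.\tag{11}$$

Here $U$ is empty, so $\chi_{ws}=\min_S\|a_{S^c}\|_K+\|b_S\|_K$. Let $\theta_i(S)$ be the proportion of block $i$ that lies in $S$. We consider two kinds of polytope $K$.

- $K$ is *flat* if every $w\in K$ has at most $\eta N$ entries larger than $1+\eta$ in each block.
- $K$ is *planted* if there are a set $S$, with $|\theta_i(S)-t_i|\le\eta$ for all $i$, and vectors $w,w'\in K$ such that $w\ge\mathbf 1_S/\hat t$ and $w'\ge\mathbf 1_{S^c}/(\mathbf 1-\hat t)$.

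**Lemma 4.2** *If $K$ is planted, then some $S$ satisfies*

$$\frac{\|a_{S^c}\|_K^q}N\le\sum_iA_i(1-t_i)^r+C\eta,\qquad\frac{\|b_S\|_K^q}N\le\sum_iB_it_i^r+C\eta .$$

*If $K$ is flat, then every $S$ satisfies*

$$\frac{\|a_{S^c}\|_K^q}N\ge\sum_iA_i(1-\theta_i(S))-C\eta,\qquad\frac{\|b_S\|_K^q}N\ge\sum_iB_i\theta_i(S)-C\eta .$$

**Proof.** In the planted case, inserting $w$ in (3) gives $\|b_S\|_K^q\le N\sum_iB_i(t_i+\eta)t_i^{r-1}$.

In the flat case, fix any $w\in K$. At least $N\max\{\theta_i(S)-\eta,0\}$ indices of $S$ in block $i$ have $w_j\le1+\eta$. Since $(1+\eta)^{1-r}\ge1-(r-1)\eta$, this block contributes at least $NB_i(\theta_i(S)-r\eta)$ to the sum in (3).

The bounds on $a_{S^c}$ follow in the same way, with $1-t_i$, $1-\theta_i(S)$ and $w'$ in place of $t_i$, $\theta_i(S)$ and $w$. □

### 4.3 Distinguishing the two cases

Below, $\eta$ will be so small that Lemma 4.2 makes the two cases exclusive. We first count the evaluations needed to tell them apart.

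**Lemma 4.3** *There is $c>0$, depending only on the profile and $\eta$, with the following property for all large $N$. Any randomized algorithm that accesses $K$ only by evaluating $\|\cdot\|_K$, and distinguishes flat from planted polytopes with probability at least $2/3$, makes at least $e^{cn}$ evaluations in the worst case.*

**Proof.** The polytope

$$K_0=\Big\{\mathbf 1+z:\ z\ge0,\ \sum_jz_j\le\eta^2N\Big\}$$

is flat. Draw $S$ by including each $j$ independently with probability $\hat t_j$. Put $w^S=\mathbf 1_S/\hat t$ and $\bar w^S=\mathbf 1_{S^c}/(\mathbf 1-\hat t)$, and let $K_S$ be the convex hull of $K_0\cup\{w^S,\bar w^S\}$. By Hoeffding's inequality [13], $K_S$ is planted with probability at least $1-2me^{-2\eta^2N}$.

Fix $x\ne0$. Let $w^*$ minimize $h(w)=\sum_j|x_j|^qw_j^{1-r}$ over $K_0$, and put $\xi=-\nabla h(w^*)$. Then $\xi\ge0$ and $\xi\ne0$, and optimality gives

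$$\xi^Tw^*=\max_{w\in K_0}\xi^Tw=\xi^T\mathbf 1+\eta^2N\|\xi\|_\infty .$$

Each of $\xi^Tw^S$ and $\xi^T\bar w^S$ has mean $\xi^T\mathbf 1$ and is a sum of $n$ independent terms in $[0,\|\xi\|_\infty/t_*]$. By Hoeffding's inequality, both are at most $\xi^Tw^*$, except with probability at most $2e^{-c_0n}$, where $c_0=2\eta^4t_*^2/m^2$. When both are, convexity gives

$$h(w)\ge h(w^*)-\xi^T(w-w^*)\ge h(w^*)\quad\text{for all }w\in K_S,$$

and so $\|x\|_{K_S}=\|x\|_{K_0}$.

Consider an algorithm making at most $Q$ evaluations, and fix its random bits. Its queries on $K_0$ do not depend on $S$. With probability at least $1-2Qe^{-c_0n}$, all of them receive the same answers on $K_S$, and the two runs coincide. Comparing the probabilities of the output "planted", we find

$$\tfrac23\big(1-2me^{-2\eta^2N}\big)\le\tfrac13+2Qe^{-c_0n}.$$

The claim follows with $c=c_0/2$. □

A complete description of $K$ does not remove the difficulty. We use the following consequence of the PCP theorem (Arora and Safra [2], Arora *et al.* [1]) and of the parallel repetition theorem (Raz [16]).

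*Label Cover.* For every $\delta>0$ there is an integer $d$ for which the following problem is NP-hard. We are given a bipartite graph $(V,V',\mathcal E)$ and, for each edge $(v,v')$, a map $\pi_{vv'}$ from $\{1,\dots,d\}$ to itself. A labelling of the vertices satisfies this edge if $\pi_{vv'}$ sends the label of $v$ to that of $v'$. We must distinguish instances in which some labelling satisfies all edges from those in which every labelling satisfies at most a proportion $\delta$ of them.

**Lemma 4.4** *It is NP-hard to distinguish flat from planted polytopes. This holds for polytopes $K\subset[\eta/2,\,1+1/t_*]^n$ given as affine images of polytopes defined by explicit rational inequalities.*

**Proof.** Take a Label Cover instance with $\delta=\eta^3t_*^2/2$. Let $\mathcal C$ be the polytope of families $c=(c_v)_{v\in V\cup V'}$ of probability vectors on $\{1,\dots,d\}$ such that

$$c_{v'}(\pi_{vv'}(\lambda))\ge c_v(\lambda)\quad\text{for all }(v,v')\in\mathcal E\text{ and all labels }\lambda.\tag{12}$$

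It contains the family of uniform vectors.

Let $M$ be a common denominator of the $t_i$. Index each block by $\mathcal E\times\{1,\dots,M\}^d$, so that $N=|\mathcal E|M^d$. For $c\in\mathcal C$, define $H(c)\in[0,1]^n$ by giving it, at the index $((v,v'),y)$ of block $i$, the value

$$\sum_{\lambda:\ y_\lambda\le Mt_i}c_v(\lambda).\tag{13}$$

Let $K$ consist of the vectors

$$\frac\eta2\mathbf 1+\nu\,\frac{H(c)}{\hat t}+(1-\nu)\,\frac{\mathbf 1-H(c')}{\mathbf 1-\hat t},\qquad c,c'\in\mathcal C,\quad 0\le\nu\le1.\tag{14}$$

In the variables $\nu$, $\nu c$ and $(1-\nu)c'$, the constraints are linear and (14) is affine. Since $m$, $M$ and $d$ are constants, this description is obtained in polynomial time.

Suppose that a labelling satisfies all edges. Its point masses form an element $c$ of $\mathcal C$, and $H(c)=\mathbf 1_S$ for a set with $\theta_i(S)=t_i$ for all $i$. Taking $c'=c$ and $\nu\in\{0,1\}$ shows that $K$ is planted.

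Suppose instead that every labelling satisfies at most a proportion $\delta$ of the edges, and let $c\in\mathcal C$. Give each $v\in V$ a label maximizing $c_v$, and draw the label of each $v'\in V'$ from $c_{v'}$. By (12), the edge $(v,v')$ is satisfied with probability at least $\|c_v\|_\infty$. The average of $\|c_v\|_\infty$ over the edges is therefore at most $\delta$.

For a fixed edge and uniform $y$, the quantity (13) has mean $t_i$ and variance $t_i(1-t_i)\|c_v\|_2^2\le\|c_v\|_\infty/4$. Thus the mean of $(H(c)_j-t_i)^2$ over block $i$ is at most $\delta/4$. An entry of (14) in this block can exceed $1+\eta$ only if $H(c)_j$ or $H(c')_j$ differs from $t_i$ by more than $\eta t_*/2$. By Chebyshev's inequality, the proportion of such entries is at most

$$2\,\frac{\delta/4}{(\eta t_*/2)^2}=\eta .$$

Hence $K$ is flat. □

The norms of Lemma 4.4 can be evaluated to any precision in polynomial time, since (3) is then a smooth convex minimization over an explicit polytope. They are also equivalent to the $\ell_q$ norm with constants independent of $n$.

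We can now prove the main result.

**Theorem 4.5** *Let $1\le p<q\le\infty$ and $1\le\gamma<\rho(p,q)$. Consider the problem of estimating $\chi_{ws}$ with factor $\gamma$ for norms in $\mathcal N(p,q)$.*

*(i) There is $c>0$ such that, for infinitely many $n$, every algorithm that accesses the norms only through their values, and succeeds with probability at least $2/3$, needs $e^{cn}$ evaluations in the worst case.*

*(ii) The problem is NP-hard for explicitly given norms that can be evaluated in polynomial time.*

*Both statements hold for linear objectives with positive gradient, strictly feasible iterates and $\|\cdot\|_g=\|\cdot\|_l=\|\cdot\|_u$.*

**Proof.** Suppose first that $q<\infty$. Take the profile of Lemma 4.1 with $\mu=q$, and the instances (11). We combine Lemma 4.2 with (8), (9) and the subadditivity of $z\mapsto z^{1/q}$. For flat $K$ this gives

$$N^{-1/q}\chi_{ws}\ge1-2(C\eta)^{1/q},$$

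and for planted $K$ it gives

$$N^{-1/q}\chi_{ws}\le\rho(p,q)^{-1}+\epsilon+2(C\eta)^{1/q}.$$

Choose $\epsilon$, and then $\eta$, so small that the ratio of these bounds exceeds $\gamma$. An estimate with factor $\gamma$ then distinguishes the two cases, and Lemmas 4.3 and 4.4 apply.

If $q=\infty$, Lemma 2.4 provides an integer $q'>p$ with $\rho(p,q')>\gamma$, and $\mathcal N(p,q')\subset\mathcal N(p,\infty)$. □

In particular, the enumeration of the $2^n$ candidates in (2) cannot be replaced by a subexponential number of evaluations. The theorem also settles how much can be gained over the projected gradient, whose vector of absolute values is $\Lambda=\min\{a,b\}$.

**Corollary 4.6** *Suppose that $g\ge0$ and that the three norms equal one norm $\|\cdot\|\in\mathcal N(1,q)$. Then*

$$\|\Lambda\|\le\chi_{ws}\le2^{1-1/q}\|\Lambda\|.\tag{15}$$

*For arbitrary monotone norms on these instances, one evaluation thus gives the factor $2$, while every smaller constant factor requires exponentially many.*

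**Proof.** For every $S$ we have $\Lambda\le a_{S^c}+b_S$, which gives the first inequality. For $S=\{j:b_j\le a_j\}$, the vectors $a_{S^c}$ and $b_S$ have disjoint supports and sum to $\Lambda$. The second inequality then follows from Lemma 2.2(i) and Hölder's inequality if $q<\infty$, and from monotonicity if $q=\infty$. The last claim is Theorem 4.5(i) with $\rho(1,\infty)=2$. □

## 5 The multicriteria problem

A user who knows three separate error levels $\epsilon_g,\epsilon_l,\epsilon_u>0$ would like to stop when some element of $\mathcal D$ satisfies

$$\|\Delta g\|_g\le\epsilon_g,\qquad\|\Delta l\|_l\le\epsilon_l,\qquad\|\Delta u\|_u\le\epsilon_u.\tag{16}$$

This is the decision version of the Pareto problem in [10, Section 4]. A *test with factor $\gamma$* must accept if (16) can be satisfied. It must reject if (16) cannot be satisfied even after the three tolerances are multiplied by $\gamma$.

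By Lemma 2.4, the threshold in the next theorem is strictly larger than $\rho(p,q)$ when $q$ is finite. Its upper bound uses the enumeration of large items and the rounding of a vertex, as in the knapsack scheme of Frieze and Clarke [9].

**Theorem 5.1** *Consider norms in $\mathcal N(p,q)$, feasible iterates and a fixed $\gamma\ge1$. If $\gamma>2^{1/p-1/q}$, there is a polynomial-time test with factor $\gamma$. If $\gamma<2^{1/p-1/q}$, both lower bounds of Theorem 4.5 hold for tests with factor $\gamma$.*

**Proof.** For the upper bound, scale the norms so that the tolerances equal one, and choose $\eta>0$ with $2^{1/p-1/q}+7\eta\le\gamma$. Suppose first that $q<\infty$. With $\|\cdot\|_{lu}$ as in the proof of Theorem 3.2, let

$$J=\{j:\ \|a_{\{j\}}\|_g>\eta\ \text{ and }\ \|b_{\{j\}}\|_{lu}>\eta\}.$$

If (16) can be satisfied, then some $\Delta(S)$ satisfies it, and Lemma 2.2(i) gives $|J|\eta^q\le3$. We therefore reject if $|J|>3\eta^{-q}$.

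Otherwise, for each choice of $t_j\in\{0,1\}$, $j\in J$, we minimize $\max_i\phi_i(t)^p$ over the other components. We do so accurately enough to accept whenever some minimum is at most one, and to accept only when we have found $t$ with $\max_i\phi_i(t)\le1+\eta$. This takes polynomial time, and it accepts whenever (16) can be satisfied.

Suppose that the test accepts with the point $t$. Apply Lemma 2.2(ii) separately to the three norms. As in the proof of Theorem 3.2, we obtain $A,B\ge0$ such that

$$\sum_jA_j(1-t_j)^r,\qquad\sum_{j\in L}B_jt_j^r,\qquad\sum_{j\in U}B_jt_j^r$$

are at most $(1+2\eta)^q$. Moreover, for every index set $T$, the numbers $\|a_T\|_g^q$, $\|b_{T\cap L}\|_l^q$ and $\|b_{T\cap U}\|_u^q$ are bounded by the corresponding sums of the $A_j$ or $B_j$.

Put $\theta_j=t_j^r/(t_j^r+(1-t_j)^r)$. The denominator is at least $2^{1-r}$, so

$$\sum_jA_j(1-\theta_j),\quad\sum_{j\in L}B_j\theta_j,\quad\sum_{j\in U}B_j\theta_j\ \le\ 2^{r-1}(1+2\eta)^q.\tag{17}$$

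Also $\theta_j=t_j$ on $J$. The vectors of $[0,1]^n$ that satisfy (17) and agree with $t$ on $J$ thus form a nonempty polytope. A vertex of it has at most three fractional components, none of them in $J$.

Let $S$ contain the indices where this vertex equals one, together with the fractional indices for which $\|b_{\{j\}}\|_{lu}\le\eta$. The remaining fractional indices satisfy $\|a_{\{j\}}\|_g\le\eta$. By the triangle inequality, each of the three norms of $\Delta(S)$ is at most

$$2^{1/p-1/q}(1+2\eta)+3\eta\le\gamma .$$

If $q=\infty$, we take $J=\emptyset$ and round $t$ at $\frac12$, which gives the bound $2^{1/p}(1+\eta)\le\gamma$.

For the lower bounds with $q<\infty$, use (11) with the profile $m=1$, $A_1=B_1=1$, $t_1=\frac12$. By Lemma 4.2, a planted $K$ admits a perturbation whose norms are all at most $N^{1/q}(2^{-r}+C\eta)^{1/q}$. For flat $K$, every perturbation has a norm of at least $N^{1/q}(\frac12-C\eta)^{1/q}$. The ratio tends to $2^{1/p-1/q}$ as $\eta\to0$. For small $\eta$ and a suitable common tolerance, a test with factor $\gamma$ therefore distinguishes the two cases, and Lemmas 4.3 and 4.4 apply. The case $q=\infty$ follows by taking a large finite exponent. □

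The general definition of the backward error in [10] allows other ways of combining the three norms. For $s\in[1,\infty]$, rational when finite, let $\chi_s$ be the minimum over $\mathcal D$ of the $\ell_s$ norm of $(\|\Delta g\|_g,\|\Delta l\|_l,\|\Delta u\|_u)$. Thus $\chi_1=\chi_{ws}$.

**Corollary 5.2** *Put $\rho_s=\kappa(q/s,q/p)^{1/q}$ if $s<q<\infty$, and $\rho_s=2^{1/p-1/q}$ otherwise. For norms in $\mathcal N(p,q)$ and feasible iterates, $\chi_s$ can be estimated in polynomial time with any fixed factor above $\rho_s$. Both lower bounds of Theorem 4.5 hold for any fixed factor below $\rho_s$.*

**Proof.** Let $s<q<\infty$ and $\mu=q/s$. The norm $(\|y_L\|_l^s+\|y_U\|_u^s)^{1/s}$ is $q$-concave by (5). Using it in place of $\|\cdot\|_{lu}$ in the proof of Theorem 3.2, and applying Lemma 3.1 with this $\mu$, gives

$$\chi_s^s\le\kappa(\mu,r)^{s/q}\min_t\sum_i\phi_i(t)^s .$$

The same grid approximates this minimum, since the relevant triple now satisfies $\|\sigma\|_s\le1+3\eta$. For the lower bounds, use Lemma 4.1 with this $\mu$. As $\epsilon,\eta\to0$, the bounds on $N^{-s/q}\chi_s^s$ given by Lemma 4.2 tend to $1$ in the flat case and to $\kappa(\mu,r)^{-s/q}$ in the planted case.

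In the other cases, we may assume $\chi_s>0$. Run the test of Theorem 5.1, with a factor $\gamma$ slightly above $\rho_s$, on the tolerances $\lambda\sigma$. Here $\sigma$ ranges over the same grid, and $\lambda$ over polynomially many powers of $1+\eta$ covering the possible values of $\chi_s$. Every accepted pair satisfies $\chi_s\le\gamma\lambda\|\sigma\|_s$, and some accepted pair satisfies $\lambda\|\sigma\|_s\le(1+\eta)(1+3\eta)\chi_s$. This proves the upper bound.

For finite $q\le s$, the lower bounds follow from the one-block profile of Theorem 5.1, because the $\ell_s$ norm of $((1-\theta)^{1/q},\theta^{1/q})$ is smallest at $\theta=\frac12$. For $q=\infty$, they follow from large finite exponents and Lemma 2.4. □

## 6 Numerical illustration

Table 1 compares the two thresholds for $p=1$. Its last row is also the factor that (15) guarantees for the projected gradient.

| $q$ | 2 | 3 | 4 | 10 | $\infty$ |
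|---|---|---|---|---|---|
| weighted sum, $\rho(1,q)$ | 1.225 | 1.357 | 1.446 | 1.681 | 2 |
| separate tolerances, $2^{1-1/q}$ | 1.414 | 1.587 | 1.682 | 1.866 | 2 |

Table 1: Approximation thresholds for norms in $\mathcal N(1,q)$.

The extremal profile is easy to follow for $(p,q)=(1,2)$. Take the Euclidean norm on $\mathbb R^m$, a positive gradient and, as in (10),

$$a_i=\frac{\sqrt{2i-1}}m,\qquad b_i=\frac{\sqrt{2m-2i+1}}m .$$

Every set $S=\{h+1,\dots,m\}$ has cost $h/m+(m-h)/m=1$, so $\chi_{ws}=1$ by (8). The relaxation is solved by $t_i=(2i-1)/(2m)$, which gives

$$\frac{\chi_{ws}}{\chi_{rel}}=\sqrt{\frac{3m^2}{2m^2+1}} .$$

This ratio is $1.155$ for $m=2$, $1.206$ for $m=4$ and $1.222$ for $m=10$, against the limit $1.225$. For even $m$ we also have $\|\Lambda\|_2=1/\sqrt2$, so the same example attains the upper bound in (15).

## 7 Conclusion

We have determined, at feasible iterates, how closely the weighted sum backward error of [10] can be approximated over each class $\mathcal N(p,q)$ with $p<q$. A relaxation that can be solved by convex optimization attains the factor $\rho(p,q)$. Any smaller factor requires exponentially many norm evaluations, and is NP-hard for explicit norms. The multicriteria test has the threshold $2^{1/p-1/q}$, which is strictly larger when $q$ is finite.

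These are worst-case statements about classes of norms, and particular norms may be easier. Our lower bounds do not cover the additional requirement that $\|\cdot\|_g$ be dual to the norm used for the bounds. Nonmonotone energy norms also lie outside our analysis, since Lemma 2.1 no longer reduces the problem to (2) for them.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[2] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

[3] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69:429–441, 1995.

[4] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete and Computational Geometry*, 28:201–209, 2002.

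[5] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

[6] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC*, 2019. arXiv:1811.05022.

[7] M. Cwikel and U. Keich. Optimal decompositions for the $K$-functional for a couple of Banach lattices. *Arkiv för Matematik*, 39:27–64, 2001.

[8] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162(1):439–485, 2005.

[9] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15:100–109, 1984.

[10] S. Gratton, M. Mouffe, and Ph. L. Toint. Stopping rules and backward error analysis for bound-constrained optimization. *Numerische Mathematik*, 119:163–187, 2011.

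[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

[12] S. Helfrich, A. Herzel, S. Ruzika, and C. Thielen. Using scalarizations for the approximation of multiobjective optimization problems: towards a general theory. arXiv:2305.15173, 2023.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[14] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II: Function Spaces*. Springer, Berlin, 1979.

[15] A. M. McDonald, M. Pontil, and D. Stamos. New perspectives on $k$-support and cluster norms. *Journal of Machine Learning Research*, 17, 2016.

[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[17] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304, 2013.

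## A Proofs of Lemmas 2.2–2.4

**Proof of Lemma 2.2.** The function $\Psi(z)=\|z^{1/q}\|^q$ is continuous, concave and positively homogeneous on $\mathbb R^n_+$. It is therefore superadditive, which gives (i).

For (ii), choose a positive vector $z\ge|x|^q$ with $\Psi(z)\le\|x\|^q+\delta$, and let $w$ be a supergradient of $\Psi$ at $z$. Homogeneity gives $\Psi(z)=w^Tz$, and hence $\Psi(z')\le w^Tz'$ for all $z'\ge0$. Taking coordinate vectors for $z'$ shows that $w\ge0$. Finally, $w^T|x|^q\le w^Tz=\Psi(z)$. □

**Proof of Lemma 2.3.** With the stated convention, $z^rw^{1-r}$ is the closed perspective of $z^r$. It is thus jointly convex and lower semicontinuous for $z,w\ge0$. Hence the minimum

$$\Phi(z)=\min_{w\in K}\sum_jz_j^rw_j^{1-r}$$

is attained, and $\Phi$ is convex. It is also finite, nondecreasing, homogeneous of degree $r$ and positive for $z\ne0$. Its $r$-th root is the gauge of the convex set $\{\Phi\le1\}$, and so is convex.

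We have $\|x\|_K^q=\Phi(|x|^p)$, which is convex in $x$. The homogeneous function $\|\cdot\|_K$ therefore has a convex unit ball and is a monotone norm. It is $p$-convex because $\|z^{1/p}\|_K^p=\Phi(z)^{1/r}$. It is $q$-concave because $\|z^{1/q}\|_K^q$ is the infimum of the linear functions $\sum_jz_jw_j^{1-r}$ over the positive vectors $w\in K$. □

**Proof of Lemma 2.4.** Let $G(\tau)=(\tau^{-k}+(1-\tau)^{-k})/2$. For $\tau\ne\frac12$,

$$\max\big\{2^k,\ (\tau(1-\tau))^{-k/2}\big\}<G(\tau)<\min\{\tau,1-\tau\}^{-k}.$$

Raise these inequalities to the power $1-\mu$, and use $k(\mu-1)=r-1$ and the arithmetic–geometric mean inequality. This gives

$$\min\{\tau,1-\tau\}^{r-1}<G(\tau)^{1-\mu}<\min\Big\{2^{1-r},\ \frac{\tau^{r-1}+(1-\tau)^{r-1}}2\Big\}.$$

Integration yields $2^{1-r}<1/\kappa(\mu,r)<\min\{r2^{1-r},1\}$. If $\mu=r$, then $k=1$ and

$$\frac1{\kappa(r,r)}=r2^{r-1}\int_0^1(\tau(1-\tau))^{r-1}d\tau=2^r\,\frac{\Gamma(r+1)^2}{\Gamma(2r+1)} .$$

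The statements about $\rho$ follow by taking $q$-th roots, since $r^{1/q}\to1$ as $q\to\infty$. □
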